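# Order Barriers for Lipschitz Marginal-Preserving Velocity Fields in Generative Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divergence-free current can be added to a generative flow without altering its marginals, and for some Gaussian paths such a current cancels the error of Euler's method in law. We determine how far this mechanism goes when the correction may be any globally Lipschitz field. Take a flow-matching or noise-level path whose data law is a finite Gaussian mixture with a common covariance. If the dimension is odd, or there are at least two components, no Lipschitz correction raises the marginal order above one. For a single Gaussian in even dimension $d\ge4$, the best order is exactly two, unless all covariance eigenvalues have even multiplicity, in which case Euler can be exact. The upper bounds are topological. The second-order fields are nonlinear and come from a Nash iteration on the whole space. We also quantify the first-order barrier: for $d\ge4$, the smallest leading error coefficient available at Lipschitz constant $L$ is $\exp(-\Theta(L^2))$.

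## 1 Why the Tails Still Matter

A flow-based sampler integrates $\dot X_t=w_t(X_t)$, and many fields $w$ produce the same densities $\rho_t$. Obzherin and Khrulkov (2026a) showed that these fields differ after discretization. They gave sufficient conditions for a field to raise the order of the error in law, and classified the affine fields that make an Euler step exact. The classification involves two restrictions: the dimension must be even, and covariance eigenvalues must come in pairs.

They left open whether nonlinear fields can meet the order conditions in general, and whether the two restrictions survive for such fields. We study both questions for globally Lipschitz fields on $\mathbb R^d$. This is the usual class for the stability of Euler's method, and it contains feedforward networks with Lipschitz activations.

**A simple example: one Gaussian, then two.** Consider $\rho_h=\mathcal N(0,(1+h^2)I)$ and a step $x\mapsto x+hw(x)$. If $w$ is Lipschitz, the derivatives in $h$ of the log-Jacobian of this step are bounded. For second-order accuracy, the first two derivatives of $\log\rho_h(x+hw(x))$ at $h=0$ must therefore be bounded too. They are
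$$-x\cdot w\qquad\text{and}\qquad |x|^2-|w|^2-d .$$
On a large sphere, $w$ is thus almost tangent and has length almost $|x|$. A rotation achieves this in even dimension. In odd dimension the hairy ball theorem rules out every continuous field.

Now split the Gaussian into two components centered at $\pm e_1$. The second derivative acquires the term $w_1^2/\cosh^2x_1$. It switches on across a slab of unit width, over which a Lipschitz field barely changes. Hence $w$ must also be almost tangent to the plane $x_1=0$. This requires nonvanishing tangent fields on both $S^{d-1}$ and $S^{d-2}$, which is impossible in every dimension.

**What we hold fixed.** The marginal path and Euler's method are fixed, and the field does not depend on the step size. Order refers to the local error in law. We impose no symmetry or parametric form on the field, and ignore the cost of finding it.

**Contributions.**

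1. **Best order.** We determine the best Lipschitz order for every finite Gaussian mixture with a common covariance, apart from a single anisotropic Gaussian in the plane. The parity restriction holds for all Lipschitz fields. The pairing restriction disappears at order two and returns at order three.
2. **Nonlinear constructions.** We build second-order fields with global derivative bounds, including cases where no affine field works.
3. **Unavoidable error.** When order two is obstructed, we find the sharp growth rate of the Jacobian needed to restore it, and the smallest error at a given Lipschitz constant.

## 2 What It Means to Raise the Marginal Order

Let $Z\sim\mathcal N(0,I)$ be independent of the data $Y$, and let $\rho_t$ be the density of
$$X_t=\alpha_tY+\sigma_tZ .$$
Here $\alpha,\sigma$ are affine in $t$ with $\dot\alpha\sigma-\alpha\dot\sigma\neq0$. Time ranges over a compact interval in whose interior $\alpha>0$. Flow matching has $(\alpha,\sigma)=(t,1-t)$ (Lipman et al., 2023), and the noise-level parameterization has $(1,t)$ (Karras et al., 2022).

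Fix $\Sigma\succ0$ and a compactly supported probability measure $\nu$. We consider two classes of data.

- **(S) Smoothed data:** $Y\sim\nu*\mathcal N(0,\Sigma)$. This includes all finite mixtures with common covariance $\Sigma$.
- **(C) Contaminated data:** $Y\sim\kappa\,\mathcal N(m,\Sigma)+(1-\kappa)\nu$ with $0<\kappa\le1$. If $\kappa<1$, we assume $\alpha,\sigma>0$ on the whole interval.

Call $\Sigma$ *paired* if each of its eigenvalues has even multiplicity. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Constants $c,C>0$ may depend on the path and the dimension.

A *representative* is a jointly continuous solution $w$ of $\partial_t\rho+\operatorname{div}(\rho w)=0$ that is locally Lipschitz in $x$ and grows at most linearly, both uniformly in $t$. It is *Lipschitz* if $\sup_t\operatorname{Lip}(w_t)<\infty$. The usual field $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ is a Lipschitz representative.

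Let $\Psi_h(x)=x+hw_t(x)$. We say that $w$ has *marginal order $q$ at $t$* if
$$\int\phi(\Psi_h)\,\rho_t-\int\phi\,\rho_{t+h}=O(h^{q+1})\qquad\text{for all }\phi\in C_c^\infty .$$
A local $W_2$ or total-variation error $O(h^{q+1})$ implies this, so our obstructions apply to both distances. Let $q_{\rm Lip}$ be the supremum of the orders that a Lipschitz representative attains at all times.

**The order conditions are pointwise.** Define
$$F_k(x)=\partial_h^k\log\rho_{t+h}(x+hw_t(x))\big|_{h=0},\qquad e_k=F_k+(-1)^{k-1}(k-1)!\operatorname{tr}\big((\nabla w_t)^k\big).$$

**Lemma 1 (Order conditions).** *For a representative $w$, the following are equivalent:*

1. *$w$ has marginal order $q$ at $t$;*
2. *$\partial_t^k\rho_t=(-1)^k\operatorname{div}^k(\rho_tw_t^{\otimes k})$ as distributions, for $1\le k\le q$;*
3. *$e_1=\dots=e_q=0$ almost everywhere.*

*If they hold and $|\nabla w|\le C\langle x\rangle$, then, in total-variation norm,*
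$$\|(\Psi_h)_\#\rho_t-\rho_{t+h}\|_1=\frac{|h|^{q+1}}{(q+1)!}\|e_{q+1}\|_{L^1(\rho_t)}+O(|h|^{q+2}).$$

Pushforwards contract total variation. Under this growth bound, order $q$ at all times therefore gives error $O(h^q)$ at every node of a uniform grid.

## 3 Which Orders Can a Lipschitz Field Reach?

**Theorem 2 (Classification for mixtures).** *Let $Y$ be a finite mixture of Gaussians with distinct centers and common covariance $\Sigma$.*

- *(a) If $d$ is odd, or there are at least two components, then $q_{\rm Lip}=1$.*
- *(b) If there is one component, $d\ge4$ is even and $\Sigma$ is not paired, then $q_{\rm Lip}=2$.*
- *(c) If there is one component and $\Sigma$ is paired, an affine representative is exact for all step sizes, so $q_{\rm Lip}=\infty$.*

*In the remaining case, one anisotropic Gaussian with $d=2$, we have $q_{\rm Lip}\le2$.*

Part (c) is the rotation of Obzherin and Khrulkov. The theorem shows that, among these data laws, it covers every case in which a Lipschitz field can exceed order two.

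The fields in (b) are necessarily nonlinear. For an affine field, the Euler covariance and the target covariance are both quadratic in $h$, so order two would already imply exactness.

Part (a) applies in particular to skew-score corrections $v_t+A_t\nabla\log\rho_t$, which are Lipschitz here. No choice of the skew matrices $A_t$ raises the order for a mixture with two or more components.

**The same barriers hold beyond finite mixtures.**

**Theorem 3 (General data with Gaussian tails).** *Let the data belong to class (S) or (C).*

- *(a) If $d$ is odd, then $q_{\rm Lip}=1$.*
- *(b) If $\Sigma$ is not paired, then $q_{\rm Lip}\le2$.*
- *(c) In class (C), if $d\ge4$ is even, then $q_{\rm Lip}\ge2$. The field can be taken $C^p$ in space for any prescribed finite $p$.*

Thus, for even $d\ge4$, mixing an arbitrarily small amount of an unpaired Gaussian into any compactly supported law makes the best order exactly two.

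**Why pairing returns at order three.** Far from the origin, order three places the graph of $w$ in the common zero set of three quadratic forms. Every nondegenerate combination of these forms assigns the graph a nonzero degree. Each eigenvalue of $\Sigma$ corresponds to a line of degenerate combinations. Going once around that line multiplies the degree by $(-1)^{\text{multiplicity}}$, so the multiplicity must be even.

**When can one nonlinear step be exact?** The same argument works at a fixed step size.

**Corollary 4 (Exact steps).** *Let $Y$ be Gaussian, $\alpha_t>0$, and let $w$ be a Lipschitz representative. If $\Psi_h$ is a bi-Lipschitz homeomorphism with $(\Psi_h)_\#\rho_t=\rho_{t+h}$ for one $h\ne0$, then $d$ is even. If this holds for two distinct nonzero step sizes, then $\Sigma$ is paired.*

The bi-Lipschitz condition is automatic when $|h|\operatorname{Lip}(w_t)<1$.

## 4 How Much Error Is Unavoidable?

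A field with a large Jacobian can push the obstruction outward, where there is little mass. To measure this, let
$$\varepsilon_t(L)=\inf_w\ \lim_{h\to0}\,h^{-2}\|(\Psi_h)_\#\rho_t-\rho_{t+h}\|_1 ,$$
where the infimum is over representatives with Lipschitz constant at most $L$.

**Theorem 5 (Sharp cost of second order).** *Let the data belong to class (S), with $d\ge4$.*

- *(a) Some representative has order two at all times and satisfies $|w-v|\le C$ and $|\nabla w|\le C\langle x\rangle$.*

*Suppose in addition that $d$ is odd, or that $\nu$ has finite support with at least two points. Fix $t$ with $\alpha_t>0$.*

- *(b) Every representative of order two at $t$ satisfies $\operatorname{ess\,sup}_{|x|\le r}|\nabla w_t|\ge cr$ for all large $r$.*
- *(c) For all large $L$,* $\;e^{-CL^2}\le\varepsilon_t(L)\le e^{-cL^2}$.

*Part (b) and the lower bound in (c) hold in every dimension.*

Linear growth of the Jacobian is therefore the exact threshold for second order. Reducing the leading error coefficient to $\epsilon$ requires a Lipschitz constant of order $\sqrt{\log(1/\epsilon)}$, and this suffices.

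**How the fields are built.** A random velocity with the right conditional mean and covariance satisfies the second-order condition. We convert that covariance into oscillations of a deterministic field. A first oscillation makes the Jacobian nondegenerate, after which the remaining covariance can be removed by corrections that are small in $C^p$. To keep the field Lipschitz, we first use a modulated rotation to reduce the covariance to size $|x|^{-2}$. This is the only step that needs even dimension.

## 5 Conclusions

For data with Gaussian tails, the freedom to choose a Lipschitz velocity is limited by the topology of large spheres. Second order is attainable in cases where affine theory excludes it. Third order requires a paired tail covariance, and for a finite mixture with a common covariance, a second component excludes even second order.

**Scope.** The barriers concern local error. Errors from different steps may still cancel in the terminal law, as in the three-step example of Obzherin and Khrulkov (2026a). Our constructions are existence proofs with large constants, and we report no experiments. We have not settled the anisotropic Gaussian in the plane, other solvers, or data with no Gaussian part.

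---

# Supplementary Material

## A Pointwise Conditions and Tail Expansions

In both classes, $\rho_t$ has Gaussian tails, $\nabla\log\rho_t=O(\langle x\rangle)$, and the higher spatial derivatives of $\log\rho_t$ are bounded. Its space–time derivatives grow at most polynomially, and $\partial_t\log\rho_t=O(\langle x\rangle^2)$. For (S), this follows from the cumulant formulas below. For (C), the density of the $\nu$ part divided by that of the Gaussian part is $O(e^{-c|x|^2})$, together with all its derivatives.

**Proof of Lemma 1.** Taylor expansion in $h$ gives the equivalence of 1 and 2. Put
$$e(h,x)=\log\rho_{t+h}(\Psi_hx)+\log\det(I+h\nabla w_t(x))-\log\rho_t(x).$$
Its $k$th derivative at $h=0$ is $e_k$.

Fix $\phi\in C_c^\infty$. For small $h$, linear growth confines $\Psi_h^{-1}(\operatorname{supp}\phi)$ to a fixed ball. On that ball $\Psi_h$ is bi-Lipschitz, and its image covers $\operatorname{supp}\phi$. By change of variables, the weak error is $\int\phi(\Psi_h)\rho_t(1-e^{e})$. If $e_1,\dots,e_{k-1}$ vanish, this equals $-\frac{h^k}{k!}\int\phi\rho_te_k+O(h^{k+1})$. Induction on $k$ gives the equivalence of 1 and 3.

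For the last claim, use the ball $\mathcal B$ of radius $|h|^{-1/4}$. For small $h$, the map $\Psi_h$ is injective on $\mathcal B$, its image contains $\frac12\mathcal B$, and $|e|\le1$ there. Mass outside these balls is smaller than every power of $h$. The norm is therefore $\int_{\mathcal B}\rho_t|1-e^e|$ up to a negligible term. Expand in $h$, using that the derivatives of $e$ grow polynomially in $x$. ∎

### A.1 Whitened coordinates

Fix $t$. Diagonalize $\Sigma$, with eigenvalues $\lambda_j$, and rescale the coordinates so that $\alpha_t^2\Sigma+\sigma_t^2I$ becomes $I$. This preserves marginal order and changes Lipschitz constants by a bounded factor.

Let $\mu_j=\beta_j+\mathrm i\omega_j$ be whichever of
$$\frac{\dot\alpha\sqrt{\lambda_j}+\mathrm i\dot\sigma}{\alpha_t\sqrt{\lambda_j}+\mathrm i\sigma_t}$$
and its conjugate has $\omega_j>0$. The quotient is an injective function of $\lambda_j$, and its imaginary part has a fixed nonzero sign. Hence $\mu_j=\mu_l$ exactly when $\lambda_j=\lambda_l$. At time $t+h$, the Gaussian part has precision $P_h=\operatorname{diag}|1+h\mu_j|^{-2}$.

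Set $S=\operatorname{diag}\beta_j$, $\Omega=\operatorname{diag}\omega_j$, $u=w-Sx$ and $z_j=x_j+\mathrm iu_j/\omega_j$. Then $x_j+hw_j=\operatorname{Re}[(1+h\bar\mu_j)z_j]$. The identity $2(\operatorname{Re}\zeta)^2=|\zeta|^2+\operatorname{Re}\zeta^2$ gives
$$\tfrac12(x+hw)^\top P_h(x+hw)=\tfrac12|x|^2+\frac h2\operatorname{Im}\sum_j\frac{\omega_jz_j^2}{1+h\mu_j}.\tag{A.1}$$
Let $Q_k(x,w)$ be the $k$th derivative of (A.1) at $h=0$. It is a nonzero multiple of $\operatorname{Im}\sum_j\omega_j\mu_j^{k-1}z_j^2$. In particular,
$$Q_1=x\cdot u,\qquad Q_2=|u|^2-2Sx\cdot u-|\Omega x|^2 .$$

### A.2 The contribution of the centers

Consider class (S), with $\alpha=\alpha_t>0$. Then $\log\rho_{t+h}(x+hw)$ equals minus (A.1), plus
$$\log\int e^{m\cdot\zeta(h)+b(h,m)}\,\nu(dm),\qquad\zeta(h)=\alpha_{t+h}P_h(x+hw).$$
The function $b$ is smooth and independent of $(x,w)$. We have $\zeta'(0)=\alpha\eta$, where
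$$\eta=u-Sx+(\dot\alpha/\alpha)x .$$

Let $V(x)$ be the covariance of $m$ under the posterior proportional to $e^{\alpha m\cdot x+b(0,m)}\nu(dm)$. The third cumulant of this posterior is $\alpha^{-1}\nabla V$. Derivatives of the logarithm above are sums of cumulants of the derivatives of its exponent. With $N=1+|x|+|u|$, we obtain
$$\begin{aligned}
F_1&=-Q_1+O(N),\\
F_2&=-Q_2+\alpha^2\eta^\top V\eta+O(N),\\
F_3&=-Q_3+\alpha^2\textstyle\sum_{ijl}\partial_lV_{ij}\,\eta_i\eta_j\eta_l+O(N^2\operatorname{tr}V+N).
\end{aligned}\tag{A.2}$$
The matrix $\alpha V$ is the Jacobian of the posterior mean, which is bounded. By the divergence theorem,
$$\text{the average of }\operatorname{tr}V\text{ over any ball of radius }K\text{ is at most }C/K.\tag{A.3}$$
In class (C), (A.2) holds with $V=0$ for every field of linear growth.

## B Topological Obstructions

We use the homotopy invariance of degree and the hairy ball theorem: the unit sphere of $\mathbb R^k$ carries a continuous nonvanishing tangent field only if $k$ is even (Milnor, 1965).

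### B.1 Parity and pairing

**Lemma 6 (Degree and monodromy).** *Let $n\in\{1,2\}$, and let $D$ be a real polynomial of degree at most $n$ that vanishes at no $\mu_j$. Suppose a continuous $u:S^{d-1}\to\mathbb R^d$ satisfies*
$$\operatorname{Im}\sum_j\omega_j\frac{f(\mu_j)}{D(\mu_j)}z_j^2=0$$
*for every real polynomial $f$ of degree at most $n$. If $n=1$, then $d$ is even. If $n=2$, then $\Sigma$ is paired.*

*Proof.* Call $f$ good if it vanishes at no $\mu_j$. Each condition $f(\mu_j)=0$ has real codimension two, so the good polynomials form a path-connected set.

For good $f$, choose $c_j\in\mathbb C$ with $c_j^2=\mathrm iD(\mu_j)/(\omega_jf(\mu_j))$, and write $z_j/c_j=a_j+\mathrm ib_j$. The hypothesis reads $|a|^2=|b|^2$. Since $z\neq0$, we get a map $a:S^{d-1}\to\mathbb R^d\setminus\{0\}$. Its degree is constant when $f$ and the roots $c_j$ vary continuously.

For $f=D$, the hypothesis gives $x\cdot u=0$. Take $c_j=e^{\mathrm i\pi/4}\omega_j^{-1/2}$. Then
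$$\sum_j\sqrt{2\omega_j}\,x_ja_j=\sum_j\omega_jx_j^2+x\cdot u>0,$$
so $a$ is homotopic to $x\mapsto\Omega^{1/2}x$ and has degree one. The degree is therefore $\pm1$ for every good $f$.

Follow a loop of good polynomials. The root $c_j$ changes sign exactly when $f(\mu_j)$ has odd winding number. Each such change reflects one coordinate of $a$. Since the degree is nonzero and unchanged, the number of these indices is even.

For $n=1$, use $f_s(\zeta)=\cos s+\zeta\sin s$. Every $f_s(\mu_j)$ winds once, so $d$ is even.

For $n=2$, use $f_s(\zeta)=(\zeta-\gamma_s)(\zeta-\bar\gamma_s)$, where $\gamma_s$ traverses a small circle around $\mu_l$. Exactly the indices with $\mu_j=\mu_l$ wind once, and the others do not wind. Hence $\lambda_l$ has even multiplicity. ∎

**Proof of Theorem 3(a),(b).** Let $w$ be Lipschitz, with order $q\in\{2,3\}$ at a time where $\alpha_t>0$. By Lemma 1, $F_1,\dots,F_q$ are bounded. Along a sequence $r\to\infty$, the fields $w_r(x)=w_t(rx)/r$ converge locally uniformly to a Lipschitz field $w_\infty$.

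Evaluate (A.2) at $rx$ and divide by $r^2$. Put $V_r(x)=V(rx)$ and $\eta_r(x)=\eta(rx)/r$. By (A.3), $V_r\to0$ in $L^1_{\rm loc}$. The cubic term becomes
$$\alpha^2\sum_{ijl}\partial_l(V_r)_{ij}\,\eta_{r,i}\eta_{r,j}\eta_{r,l}.$$
The fields $\eta_r$ are uniformly Lipschitz and locally bounded. One integration by parts shows that this term tends to zero in distributions.

Thus $Q_k(x,w_\infty(x))=0$ for $k\le q$, everywhere by continuity. Apply Lemma 6 with $D=1$ and $n=q-1$. Finally, $v$ has order one. ∎

**Proof of Corollary 4.** By change of variables, $\log\rho_{t+h}(\Psi_hx)-\log\rho_t(x)$ is bounded. So is $F_1$. Rescale as above and use (A.1). The limit satisfies $\operatorname{Im}\sum_j\omega_jz_j^2/(1+h\mu_j)=0$ for $h=0$ and for each exact step size $h_l$. The functions $1$ and $(1+h_l\zeta)^{-1}$ span the quotients $f/D$, where $D=\prod_l(1+h_l\zeta)$ and $\deg f\le\deg D$. Lemma 6 applies. ∎

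### B.2 Mixtures and large Jacobians

**Proposition 7 (Obstruction on one shell).** *In class (S), suppose that $d$ is odd or that $\nu$ has finite support with at least two points. Fix $t$ with $\alpha_t>0$. There is $\epsilon>0$ such that, for every $r\ge1/\epsilon$, no locally Lipschitz field satisfies*
$$|\nabla w|\le\epsilon r\ \text{ a.e.},\qquad|F_1|+|F_2|\le\epsilon r^2$$
*throughout the shell $r/2\le|x|\le2r$.*

*Proof.* Otherwise take counterexamples with $\epsilon\to0$. All estimates below are along this sequence and uniform on the sphere $|x|=r$.

*A nonvanishing tangent field.* Fix a large $K$. By (A.3), each $x$ is within distance $K$ of a point $x'$ with $\operatorname{tr}V(x')\le C/K$. At $x'$, the formula for $F_2$ gives first $|u|\le Cr$, and then $|Q_2|\le Cr^2/K+o(r^2)$. Since $|w(x)-w(x')|\le K\epsilon r=o(r)$, these bounds also hold at $x$. As $K$ is arbitrary, $Q_2=o(r^2)$. Returning to (A.2), we find
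$$x\cdot u=o(r^2),\qquad\eta^\top V\eta=o(r^2).\tag{B.1}$$

Let $\Pi$ be the orthogonal projection onto $x^\perp$, and set $\tau=\Pi\eta=\Pi(u-Sx)$. By (B.1),
$$Q_2=|\tau|^2-|\Pi Sx|^2-|\Omega x|^2+o(r^2).$$
Hence $\tau$ is a continuous tangent field with $|\tau|\ge cr$. This is a contradiction when $d$ is odd.

*Two consecutive spheres.* Now let $\nu$ have finite support, whose convex hull has dimension $k\ge1$. Choose a facet of the hull. Let $E_0$ be the orthogonal complement of all differences of atoms. Let $E_1$ be the orthogonal complement of the differences of atoms on the facet. Then $E_1=E_0\oplus\mathbb Re$, where $e\perp E_0$ is the unit outer normal of the facet.

For $x\in E_0+\mathbb R_+e$, every atom on the facet maximizes $m\cdot x$, so its posterior weight is bounded below. Writing $\pi_i$ for the posterior weights,
$$\eta^\top V\eta=\tfrac12\sum_{i,j}\pi_i\pi_j\big((m_i-m_j)\cdot\eta\big)^2\ge c\operatorname{dist}(\eta,E_1)^2 .$$
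For $x\in E_0$, all weights are bounded below, and the same inequality holds with $E_0$.

By (B.1), $\tau$ is within $o(r)$ of $E_1$ on a closed hemisphere of $E_1$, and within $o(r)$ of $E_0$ on its equator. The projection $\tau_1$ of $\tau$ onto $E_1$ is thus a tangent field on the hemisphere with $|\tau_1|\ge cr/2$.

If $k=d$, the hemisphere is a point and has no nonzero tangent vector. So assume $k<d$. Extend $\tau_1\cdot e$ from the equator to a continuous function $g=o(r)$ on the hemisphere. The field $\tau_1-g\,\Pi e$ does not vanish and is tangent to the equator. Its restriction to the equator shows that $d-k$ is even. Reflection in $E_0$ extends it to the whole sphere of $E_1$, so $d-k+1$ is even. This is a contradiction. ∎

**Proof of Theorem 5(b) and Theorem 2(a).** At order two, $F_1=-\operatorname{tr}\nabla w$ and $F_2=\operatorname{tr}((\nabla w)^2)$ almost everywhere, and both $F_k$ are continuous. If $|\nabla w|\le cr$ on a large shell, with $c$ small, Proposition 7 is violated. In particular, no Lipschitz field has order two. ∎

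**Proof of the lower bound in Theorem 5(c).** Let $w$ be an $L$-Lipschitz representative, with $L\ge1$. Testing the continuity equation with cutoffs of the coordinate functions gives $\int\rho_tw_t=\int\rho_tv_t$. Hence $|w_t(x)|\le CL\langle x\rangle$.

Take $r=C_1L$, with $C_1$ a large constant. Since $|F_1|\le CL$, Proposition 7 gives a point of the shell where $|F_2|>\epsilon r^2/2$. The function $F_2$ is a quadratic polynomial in $(x,w)$ whose coefficients are bounded and have bounded derivatives. Its gradient near the shell is therefore $O(r^5)$.

On a ball of radius $r^{-4}$ around that point, it follows that
$$|e_2|\ge\epsilon r^2/4-CL^2\ge1\quad\text{a.e.}$$
There $\rho_t\ge e^{-Cr^2}$. So $\|e_2\|_{L^1(\rho_t)}\ge e^{-CL^2}$, and Lemma 1 concludes. ∎

## C Removing a Positive Stress

Time is only a parameter in this section. All constants and frequencies are independent of $t$. All smooth fields, and their spatial derivatives, are jointly continuous in $(t,x)$.

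Write $\mathcal DT=\rho^{-1}\operatorname{Div}(\rho T)$, with divergence on the last index. A *relaxed pair* is a smooth field $w$ and a smooth symmetric tensor $R$ satisfying
$$\partial_t\rho=-\operatorname{div}(\rho w),\qquad\partial_t^2\rho=\operatorname{div}\operatorname{Div}\big(\rho(w\otimes w+R)\big).\tag{C.1}$$
By Lemma 1, the case $R=0$ is marginal order two.

Let $\Xi$ be a skew matrix field, and let $\Theta_{ijl}$ be skew in $(j,l)$. With $A=\nabla w$, define a *move* by
$$u=\mathcal D\Xi,\qquad w'=w+u,\qquad R'=R-u\otimes u-2\operatorname{sym}(A\Xi)+\operatorname{sym}\mathcal D\Theta.\tag{C.2}$$
Moves preserve (C.1). Indeed, skewness gives $\operatorname{div}(\rho u)=0$ and $\mathcal D\mathcal D\mathcal D\Theta=0$. It also gives
$$\partial_i\partial_j(\rho w_iu_j)=\partial_i\big(A_{ij}\partial_l(\rho\Xi_{jl})\big)=\partial_i\partial_l(\rho A_{ij}\Xi_{jl}).$$

We need two algebraic operators. For $k\ne0$, a vector $f\perp k$ and a symmetric matrix $T$, put $\hat k=k/|k|$ and $M=(I+\hat k\otimes\hat k)T(I-\hat k\otimes\hat k)$. Define
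$$\xi_k(f)=\frac{f\otimes k-k\otimes f}{|k|^2},\qquad\theta_k(T)_{ijl}=\frac{M_{ij}k_l-M_{il}k_j}{|k|^2}.$$
Then
$$\xi_k(f)k=f,\qquad\operatorname{sym}(\theta_k(T)k)=T-(\hat k^\top T\hat k)\,\hat k\otimes\hat k.\tag{C.3}$$

Let $\ell=\langle x\rangle^{-1}$. A field is *tame of size $g$* if its $j$th derivatives are bounded by $C_jg\ell^{-j}$ for all $j\ge0$. In particular, $\nabla\log\rho$ is tame of size $\ell^{-1}$.

**Proposition 8 (Stress removal).** *Let $d\ge4$, $p\ge1$, and $\vartheta=1$ or $\vartheta=\ell$. Let $(w,R)$ be a relaxed pair with $\nabla w$ tame of size $\vartheta/\ell$, $R$ tame of size $\vartheta^2$, and $R\succeq c\vartheta^2I$. Then there is a skew field $\Xi$, of class $C^{p+1}$ in space, such that $w+\mathcal D\Xi$ satisfies (C.1) with $R=0$, and*
$$|\nabla^j\Xi|\le C\vartheta\ell^{1-j}\qquad(0\le j\le p+1).$$
*In particular, $|\mathcal D\Xi|\le C\vartheta$ and $|\nabla\mathcal D\Xi|\le C\vartheta/\ell$.*

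Call a vector $k$ *noncharacteristic for $A$* if $k$ and $A^\top k$ are linearly independent.

**Lemma 9 (Wave directions).** *Let $d\ge4$, and let $\mathcal K$ be a compact set of matrices $A$ with $\operatorname{rank}(A-sI)\ge2$ for all real $s$. There exist $\epsilon_0>0$, finitely many vectors $k_j$, compact sets $\mathcal K_j$, and smooth vector functions $f_j(A,B)$, defined for $\operatorname{dist}(A,\mathcal K)\le\epsilon_0$ and symmetric $B$ with $|B-I|\le\epsilon_0$, such that:*

1. *$\sum_jf_j\otimes f_j=B$;*
2. *$f_j$ is orthogonal to $k_j$ and $A^\top k_j$, and vanishes for $A\notin\mathcal K_j$;*
3. *$k_j$ and $k_j\pm k_i$, for $i<j$, are noncharacteristic for every $A\in\mathcal K_j$.*

*Proof.* Fix $A\in\mathcal K$. Call $e$ usable if some noncharacteristic $k$ is orthogonal to $e$ and $Ae$. If $e$ is not usable, every nonzero vector of $\{e,Ae\}^\perp$ is an eigenvector of $A^\top$, necessarily with a common eigenvalue $s$. Then $\operatorname{Im}(A-sI)\subset\operatorname{span}(e,Ae)$, and the rank assumption forces equality. So $e$ lies in one of finitely many planes, and usable vectors are dense.

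The convex cone generated by the matrices $e\otimes e$, with $e$ usable, therefore contains all positive definite matrices. We can write $I=\sum_jc_je_j\otimes e_j$ with $c_j>0$ and usable $e_j$, such that the summands span the symmetric matrices. Let $k_j$ be the corresponding vectors.

For $A'$ near $A$, project $e_j$ onto $\{k_j,A'^\top k_j\}^\perp$. The projection is smooth in $A'$. Every $B$ near $I$ then has a decomposition with positive coefficients that are smooth in $(A',B)$. Take their square roots, and patch over $\mathcal K$ with cutoffs whose squares sum to one. This gives 1 and 2.

Finally, rescale the $k_j$ successively so that each is much longer than all its predecessors. Being noncharacteristic is an open, scale-invariant condition, so compactness gives 3. ∎

**Proof of Proposition 8.**

*Step 1: uniform coordinates.* The map $y=\langle x\rangle x$ is a diffeomorphism with derivative $\ell^{-1}G$, where $G=I+\ell^2x\otimes x$. Apply $G$ to each index of $u,R,\Xi,\Theta$, and replace $A$ by $GAG^{-1}$. Then divide $u,A,R,\Xi,\Theta$ by $\vartheta,\ \vartheta/\ell,\ \vartheta^2,\ \vartheta\ell,\ \vartheta^2\ell$, respectively. Keeping the same letters, a move becomes
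$$u=\mathsf U\Xi,\qquad A'=A+\mathsf Lu,\qquad R'=R-u\otimes u-2\operatorname{sym}(A\Xi)+\mathsf N\Theta.\tag{C.4}$$
The operators $\mathsf U,\mathsf L,\mathsf N$ are $\operatorname{Div},\nabla,\operatorname{sym}\operatorname{Div}$ in $y$, plus terms of order zero.

The coefficients of those terms are built from $G^{\pm1}$, $\ell\nabla G$, $\nabla\ell$ and $\ell\nabla\log\rho$. They belong to $C_b^\infty$, the space of functions of $y$ that are bounded with all their derivatives. Also $A,R\in C_b^\infty$ and $R\succeq cI$.

For $\lambda\ge1$, the substitution $(y,A,\Xi,\Theta)\to(\lambda y,A/\lambda,\lambda\Xi,\lambda\Theta)$ preserves the form of (C.4) and does not increase the bounds on these coefficients. We call it a *zoom*.

It suffices to find moves whose potentials $\Xi$ are summable in $C_b^{p+1}$ and whose stresses tend to zero uniformly. Equation (C.1) then passes to the limit in distributions.

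Fix $n=200(p+1)$. Write $O_\lambda(a)$ for a field whose $j$th derivatives are bounded by $Ca\lambda^j$ for $0\le j\le n$.

*Step 2: a small stress over a nondegenerate Jacobian.* A *cell* is a real trigonometric polynomial $W$, without constant term, satisfying $\operatorname{div}W=0$ and $\operatorname{div}\operatorname{Div}(W\otimes W)=0$. Let $M_W$ be the constant term of $W\otimes W$. Applying (C.3) to each Fourier mode gives trigonometric polynomials with
$$\operatorname{Div}\Xi_W=W,\qquad\operatorname{sym}\operatorname{Div}\Theta_W=W\otimes W-M_W .$$
For $a\in C_b^\infty$, the move with $\Xi=\lambda^{-1}a\,\Xi_W(\lambda y)$ and $\Theta=\lambda^{-1}a^2\Theta_W(\lambda y)$ gives
$$R'=R-a^2M_W+O_\lambda(\lambda^{-1}),\qquad A'=\lambda a\,(\nabla W)(\lambda y)+O_\lambda(1).\tag{C.5}$$
The new fields again belong to $C_b^\infty$.

A shear $\sqrt2\,e\cos(k\cdot y)$, with $0\ne k\perp e$, is a cell with $M_W=e\otimes e$. Another cell is
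$$W_*=c_0\big(0,\ \sin y_1,\ (2+\cos y_1)\cos y_2,\ (2+\cos y_1)\sin y_2,\ 0,\dots,0\big).$$
Its Jacobian is strictly lower triangular, which gives both cell equations. The Jacobian has rank two everywhere, because $W_*$ parameterizes a torus of revolution. Choose $c_0>0$ so that $R-M_{W_*}$ is uniformly positive definite. Apply Lemma 9 to the range $\mathcal K$ of $\nabla W_*$.

Let $\delta>0$ be small. The partition argument of Lemma 9, without constraints on the directions, is Nash's decomposition. It gives a finite sum
$$R-M_{W_*}-\delta^2I=\sum_ja_j^2\,e_j\otimes e_j$$
with constant $e_j$ and $a_j\in C_b^\infty$. Remove these terms one after another by shears, choosing each frequency so large that the accumulated error is at most $\epsilon_0\delta^2/8$.

Now apply (C.5) with $W_*$, $a=1$ and a very large frequency, and zoom by that frequency. The zoom makes the derivatives of the earlier errors arbitrarily small, and brings $A$ arbitrarily close to $\nabla W_*$ in $C_b^n$. We obtain $\operatorname{dist}(A,\mathcal K)\le\epsilon_0/4$ and
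$$R=\delta^2(I+E),\qquad\|E\|_\infty\le\epsilon_0/4,\qquad\|\nabla^nA\|_\infty,\ \|\nabla^nE\|_\infty\le\delta^{-36}.\tag{H$_\delta$}$$

In Steps 3 and 4 we assume (H$_\delta$) and $\operatorname{dist}(A,\mathcal K)\le\epsilon_0/2$, and we make one move to (H$_{\delta^{5/4}}$). The constants there depend only on $n$, the objects of Lemma 9, and the bounds from Step 1. The initial $\delta$ is chosen small in terms of them, before the frequencies of Step 2.

*Step 3: cancelling an oscillatory stress.* Put $K=\delta^{-3/n}$ and $\lambda=K^{14}$. Then $K^{-n}=\delta^3$, $\lambda^n=\delta^{-42}$ and $\lambda^{p+1}\le\delta^{-1/4}$. Call a field *slow of size $a$* if its $j$th derivatives are bounded by $C_ja(\lambda/K)^j$ for all $j\ge0$.

Mollify $A$ and $E$ at length $K/\lambda=K^{-13}$, using a smooth compactly supported kernel whose moments of orders $1,\dots,n-1$ vanish. The results $\bar A,\bar E$ are slow of size one. Taylor's formula and $K^{-13n}\delta^{-36}=\delta^3$ give
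$$A-\bar A=O_\lambda(\delta^3),\qquad E-\bar E=O_\lambda(\delta^3).\tag{C.6}$$

Let $k$ be one of the vectors $k_j$, $2k_j$ or $k_j\pm k_i$ with $i<j$, and write $\chi_k=e^{\mathrm i\lambda k\cdot y}$. Let $T$ be a complex symmetric field, slow of size $a$, that vanishes where $\bar A\notin\mathcal K_j$. We claim that there are potentials $\xi$ and $\theta$, linear in $T$ and vanishing on the same set, with
$$T\chi_k+2\operatorname{sym}(\bar A\xi\chi_k)-\mathsf N(\theta\chi_k)=O_\lambda(a\delta^3).\tag{C.7}$$
Moreover, $\xi$ is slow of size $a$, and slow of size $a/K$ if $k^\top Tk=0$.

To prove the claim, let $g$ be the component of $\bar A^\top k$ orthogonal to $k$. By Lemma 9, $|g|\ge c$ where $\bar A\in\mathcal K_j$. Set
$$\xi_0=-\frac{k^\top Tk}{2|g|^2}\,\xi_k(g),\qquad T'=T+2\operatorname{sym}(\bar A\xi_0),\qquad\theta_0=\frac{\theta_k(T')}{\mathrm i\lambda}.$$
Then $k^\top T'k=0$, so (C.3) gives $\mathsf N(\theta_0\chi_k)=(T'+\mathsf N\theta_0)\chi_k$. The remaining amplitude $-\mathsf N\theta_0$ is slow of size $a/K$. Apply the same operation to it, and sum over $n$ repetitions. This proves (C.7). If $k^\top Tk=0$, then $\xi_0=0$, which gives the improved bound.

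*Step 4: cancelling the mean stress.* Let $B$ be symmetric and slow of size one, with $|B-I|\le\epsilon_0$. Put
$$\xi_j^0=\frac{\sqrt2\,\delta}{\mathrm i\lambda}\,\xi_{k_j}\big(f_j(\bar A,B)\big).$$
Since $f_j\perp\bar A^\top k_j$, the tensor $T=2\operatorname{sym}(\bar A\xi_j^0)$ satisfies $k_j^\top Tk_j=0$. Step 3 supplies a correction $\xi_j^1$, slow of size $\delta/(\lambda K)$, and a potential $\theta_j$. Define
$$\Xi^{(1)}=\operatorname{Re}\sum_j(\xi_j^0+\xi_j^1)\chi_{k_j},\qquad\Theta^{(1)}=\operatorname{Re}\sum_j\theta_j\chi_{k_j}.$$
Then
$$2\operatorname{sym}(\bar A\Xi^{(1)})-\mathsf N\Theta^{(1)}=O_\lambda(\delta^4),\qquad u^{(1)}:=\mathsf U\Xi^{(1)}=\operatorname{Re}\sum_jU_j\chi_{k_j}.$$
Here $U_j$ is linear in $f_j$, and $U_j-\sqrt2\,\delta f_j$ is slow of size $\delta/K$.

The nonoscillatory part of $u^{(1)}\otimes u^{(1)}$ is
$$\tfrac12\operatorname{Re}\sum_jU_j\otimes U_j^*=\delta^2\big(B+\mathcal E(B)\big),$$
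where $*$ denotes complex conjugation and $\mathcal E(B)$ is slow of size $1/K$. If $B-B'$ is slow of size $a$, so is $f_j(\bar A,B)-f_j(\bar A,B')$. By linearity, $\mathcal E(B)-\mathcal E(B')$ is then slow of size $a/K$.

Set $B_0=I+\bar E-\delta^{1/2}I$ and $B_{i+1}=B_0-\mathcal E(B_i)$ for $i<n$. For small $\delta$, these fields stay within $\epsilon_0$ of $I$. Taking $B=B_n$ gives
$$B+\mathcal E(B)-B_0=\mathcal E(B_n)-\mathcal E(B_{n-1})=O_\lambda(\delta^3).$$

The oscillatory part of $u^{(1)}\otimes u^{(1)}$ is a sum of terms $\operatorname{Re}(T\chi_k)$, with $k=2k_j$ or $k=k_j\pm k_i$ and $i<j$. Each $T$ is slow of size $\delta^2$ and vanishes where $\bar A\notin\mathcal K_j$. Step 3 cancels these terms up to $O_\lambda(\delta^5)$, using potentials $\Xi^{(2)}=O_\lambda(\delta^2)$ and $\Theta^{(2)}$. The corresponding velocity is $u^{(2)}=O_\lambda(\lambda\delta^2)$. The terms of $u\otimes u$ that contain $u^{(2)}$ are $O_\lambda(\lambda\delta^3)$.

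Make the move with $\Xi=\Xi^{(1)}+\Xi^{(2)}$ and $\Theta=\Theta^{(1)}+\Theta^{(2)}$. These estimates and (C.6) give
$$R'=\delta^{5/2}I+O_\lambda(\lambda\delta^3),\qquad A'-A=O_\lambda(\lambda\delta),\qquad\Xi=O_\lambda(\delta).$$
The new relative error is $E'=O_\lambda(\delta^{1/4})$. The $n$th derivatives of $E'$ and $A'$ are at most $C\delta^{-42}\le\delta^{-45}$. So (H$_{\delta^{5/4}}$) holds.

*Step 5: convergence.* Each move satisfies $\|\Xi\|_{C^{p+1}}+\|A'-A\|_\infty\le C\delta^{3/4}$. These bounds are summable along $\delta,\delta^{5/4},\dots$. For small initial $\delta$, their sum is below $\epsilon_0/4$, so $A$ stays within $\epsilon_0/2$ of $\mathcal K$ and the iteration continues. The stresses tend to zero uniformly. Undoing the single zoom and Step 1 proves the proposition. ∎

## D Second-Order Representatives

Since $\ddot X_t=0$, differentiating $\mathbb E\phi(X_t)$ twice shows that $(v,R_0)$ is a relaxed pair, where $R_0=\operatorname{Cov}(\dot X_t\mid X_t)$. For one Gaussian, in centered and whitened coordinates, $\nabla v=S$ and $R_0=\Omega^2$.

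**Proof of Theorem 5(a) and the upper bound in 5(c).** Condition on the center $m\sim\nu$. The field $v$ is affine plus a linear function of the posterior mean of $m$. The tensor $R_0$ is the constant Gaussian stress plus the posterior covariance of a linear function of $m$. Thus $\nabla v$ and $R_0$ are bounded with all derivatives, and $R_0\succeq cI$. Proposition 8 with $\vartheta=1$ gives the field $w=v+\mathcal D\Xi$ of part (a).

Let $\chi$ be a smooth cutoff equal to one on the unit ball and zero outside the ball of radius two. For $r\ge1$, the field $v+\mathcal D(\chi(x/r)\Xi)$ is a representative with Lipschitz constant at most $Cr$. Its coefficient $e_2$ vanishes for $|x|<r$ and is $O(\langle x\rangle^2)$ everywhere. Hence $\|e_2\|_{L^1(\rho_t)}\le Ce^{-cr^2}$. Take $r$ proportional to $L$ and apply Lemma 1. ∎

**Lemma 10 (A Lipschitz pair with decaying stress).** *For Gaussian data in even dimension, there is a relaxed pair $(w,R)$ with $\nabla w$ tame of size one, $R$ tame of size $\ell^2$, and $R\succeq c\ell^2I$.*

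*Proof.* Center and whiten at each time, so that $\mathcal DT=\operatorname{Div}T-Tx$. Moves are covariant under this affine change, and all bounds are uniform in $t$.

For a large radius $r_0$, let $\Gamma^k$ denote the smooth fields that vanish for $|x|\le r_0$ and satisfy $|\nabla^jT|\le C_j|x|^{k-j}$, with constants independent of $r_0$. For symmetric $T\in\Gamma^k$,
$$\mathcal D\mathcal DT-x^\top Tx\in\Gamma^k.\tag{D.1}$$
By (C.3), with $\hat x=x/|x|$,
$$T+\operatorname{sym}\mathcal D\theta_x(T)-(\hat x^\top T\hat x)\,\hat x\otimes\hat x\in\Gamma^{k-2}.$$
Consequently, if both $T$ and $\mathcal D\mathcal DT$ lie in $\Gamma^k$, adding a term $\operatorname{sym}\mathcal D\Theta$ reduces $T$ to an element of $\Gamma^{k-2}$. This addition does not change $\mathcal D\mathcal DT$.

Choose a skew matrix $J$ with $J^2=-I$. For $|x|\ge r_0$, put
$$b=\hat x^\top SJ\hat x,\qquad a=|\Omega\hat x|^2,\qquad g(s)=a+2bs-s^2,\qquad\gamma=\frac{r_0^2}{2|x|^2}\min_j\omega_j^2 .$$
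Let $\chi$ be smooth, with values in $[0,1]$, zero on $[0,1]$ and one on $[2,\infty)$. Define
$$\varphi=\chi(|x|/r_0)\Big(b+\sqrt{b^2+a-\gamma}\Big)\in\Gamma^0 .$$
The bracket is the positive root of $g(s)=\gamma$, and $g(0)\ge\gamma$. Concavity gives $g(\varphi)\ge\gamma$, with equality for $|x|\ge2r_0$.

Set $R_1=(g(\varphi)/a)\Omega^2$, extended by $\Omega^2$ inside the ball. Then $R_1\succeq cr_0^2|x|^{-2}I$ for $|x|\ge r_0$, and $R_1$ is tame of size $\ell^2$ once $r_0$ is fixed.

Take $\Xi=-\varphi J$, so that $u=\varphi Jx-J\nabla\varphi\in\Gamma^1$. Starting from $(v,\Omega^2)$, the move (C.2) with $\Theta=0$ produces the stress $R_1+T$, where
$$T=(\Omega^2-R_1)+2\varphi\operatorname{sym}(SJ)-u\otimes u\in\Gamma^2 .$$
Since $\mathcal Du=0$, direct calculation gives $\mathcal D\mathcal D(u\otimes u)=|u|^2+\operatorname{tr}((\nabla u)^2)$. By (D.1), modulo $\Gamma^0$,
$$\mathcal D\mathcal DT=|x|^2\big[(\varphi^2-2b\varphi)+2b\varphi-\varphi^2\big]=0 .$$
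Thus $\mathcal D\mathcal DT\in\Gamma^0$. Applying the reduction with $k=2$ and then $k=0$ replaces $T$ by some $T_1\in\Gamma^{-2}$. For large $r_0$, we have $R_1+T_1\succeq R_1/2$. The pair $(v+u,R_1+T_1)$ has the required properties. ∎

**Proof of Theorem 3(c).** Write $\rho=\kappa\rho^G+(1-\kappa)\rho^\nu$ and $\pi=\kappa\rho^G/\rho$. Let $(w^G,R^G)$ be the pair from Lemma 10. Let $(v^\nu,R^\nu)$ be the conditional mean and covariance of the velocity for $\rho^\nu$. Equation (C.1) is linear in the density and its first two velocity moments, so
$$w=\pi w^G+(1-\pi)v^\n u,\qquad R=\pi R^G+(1-\pi)R^\nu+\pi(1-\pi)(w^G-v^\nu)^{\otimes2}$$
is a relaxed pair for $\rho$; here $w$ is the convex combination of $w^G$ and $v^\nu$ with weights $\pi$ and $1-\pi$.

We have $\pi\ge c$, and $1-\pi=O(e^{-c|x|^2})$ with all its derivatives. The fields $w^G,v^\nu,R^\nu$ and their derivatives grow at most polynomially. So $(w,R)$ retains the bounds of Lemma 10. Proposition 8 with $\vartheta=\ell$ gives a Lipschitz representative of order two. ∎

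**Proof of Theorem 2(b),(c).** Part (b) and the planar upper bound follow from Theorem 3 with $\kappa=1$.

If $\Sigma$ is paired, choose $J$ commuting with $\Sigma$. In centered and whitened coordinates, add $\Omega Jx$ to $v$. The Euler covariance is then $(I+hS)^2+h^2\Omega^2=P_h^{-1}$. The mean is also exact, because it is affine in time. ∎

## E Attribution and Scope

**Marginal freedom is inherited.** Antisymmetric currents appear in Ma et al. (2015), and their role in diffusion models in Horvat and Pfister (2024).

**The closest finite-step results.** The problem, the affine parity and pairing criteria, and the exact rotation come from Obzherin and Khrulkov (2026a). They also apply the hairy ball theorem to radial steps that carry each shell onto a shell, leaving angle-dependent redistribution open. Leading-order gauge objectives and Gaussian rotations are treated in Obzherin and Khrulkov (2026b) and in arXiv:2612.26990.

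**Other design variables.** Levy and Elad (2026) obtain exact Gaussian sampling by changing the schedule. Tsimpos et al. (2026) relate conditional velocity statistics to straightness and prove obstructions to straight flows with independent endpoints. We fix the path and do not require straight trajectories.

**The tools are classical.** The sign change in Lemma 6 is the eigenvector monodromy used by Longuet-Higgins (1975) and Lax (1982). Rank-one decompositions and staged oscillations are due to Nash (1954), and the amplitude iteration of Step 4 to Källén (1978). For a recent use of that iteration together with repeated cancellation of errors, see Inauen and Lewicka (2025). Relaxation by a stress follows De Lellis and Székelyhidi (2013), and our cells play the role of the Mikado flows of Daneri and Székelyhidi (2017).

**Contribution.** To our knowledge, the barriers for arbitrary Lipschitz fields, the matching second-order constructions on $\mathbb R^d$, and the rate $\exp(-\Theta(L^2))$ are new.
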